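# Pseudo–transient Continuation with Hidden Nonlinear Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo–transient continuation inherits unknown *linear* invariants of a dynamical system, and therefore finds the dynamically correct steady state at Newton speed. We determine what an unknown *nonlinear* invariant costs. The setting is local: the Jacobian is Lipschitz continuous, the starting point is close to the steady state, and there the Jacobian is contractive apart from a nullspace caused by the invariants. We count evaluations of the vector field and its Jacobian by deterministic algorithms, in the worst case over all dimensions.

For quadratic invariants, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-1/2})$ evaluations, as many as for arbitrary invariants with Lipschitz derivative. If the Jacobian at the steady state is also sectorial with stiffness ratio $\kappa\ge2$, the cost for quadratic invariants drops to $\Theta(\log(1/\varepsilon)\log\min\{\kappa,1/\varepsilon\})$, whereas that for arbitrary invariants does not drop. Both bounds for quadratic invariants are attained by a conservative variant of pseudo–transient continuation which never uses the invariants. On a planar example, the standard method needs $\Omega(1/\varepsilon)$ steps for every choice of pseudo–timesteps.

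**Keywords:** pseudo–transient continuation, dynamical invariants, implicit midpoint rule, ADI parameters, Gramians, worst case complexity

**MSC:** 65H10, 65H20, 65L04, 65Y20

## 1 Introduction

When a dynamical system

$$\dot x=F(x),\qquad x(0)=x_0 \tag{1.1}$$

has invariants, its steady states typically form a manifold. Solving $F(x)=0$ is then only part of the task, since the solution of interest is the limit $x^*$ of the trajectory. A common way to compute it is *pseudo–transient continuation*,

$$(I-\tau F'(x))\Delta x=F(x),\qquad x^+=x+\tau\Delta x , \tag{1.2}$$

whose purpose is to skip the transient by means of large pseudo–timesteps $\tau$.

Kelley and Keyes [10] analyzed (1.2) for nonsingular Jacobians. Deuflhard [6] admitted singular ones and observed that the method respects invariants even if they are *hidden*, that is, unknown to the user. His argument rests on a constant projector and hence concerns linear invariants. Many systems, however, have quadratic ones. Examples are the spin lengths in Landau–Lifshitz dynamics and the balancing relations in gradient flows for matrix factorization. We therefore ask: *can the transient still be skipped if the hidden invariants are nonlinear, and at what cost?*

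We answer this question up to constant factors, for starting points near $x^*$, deterministic algorithms and unrestricted dimension (Theorem 2.2). Under a one–sided Lipschitz condition as in [6], a single hidden quadratic invariant raises the cost from $O(\log\log(1/\varepsilon))$ to order $\varepsilon^{-1/2}$, the cost of second order time integration. For sectorial Jacobians, as in parabolic problems, quadratic invariants cost only $O(\log^2(1/\varepsilon))$ evaluations, uniformly in the stiffness. Even then, no algorithm converges superlinearly with bounds independent of the dimension.

Earlier work mostly assumes that the nonlinear invariants are known; see [11] for projected continuation and [8] for constrained Krylov solvers. The implicit midpoint rule conserves all quadratic invariants without knowing them [3], but truncating its Newton iteration destroys this property [12]. Closest to our method is the work of Bertram and Faßbender [2]. For the particular system $\dot z=Az$, $\dot X=zz^T$, they identify Runge–Kutta steps that conserve its quadratic invariant with the ADI iteration for Lyapunov equations. We extend this idea to general vector fields with Lipschitz Jacobian, count the inner iterations, and prove that no algorithm does better. It is also known that a Lyapunov equation governs the second derivative of the map $x_0\mapsto x^*$ on the steady manifold [13]. To our knowledge, the complexity of computing $x^*$ with hidden quadratic invariants has not been determined before.

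Section 2 specifies the problem class and states the main result. Section 3 constructs the conservative method. Section 4 treats arbitrary invariants for comparison. Section 5 proves the lower bounds.

## 2 Preliminary considerations

**Problem class.** All norms are Euclidean. Let $S\subset\mathbb R^n$ be a subspace with orthogonal projector $P$, and let $P^\perp=I-P$. We assume:

- **(A1)** $F\in C^1(\mathbb R^n,\mathbb R^n)$, $F(x^*)=0$, and $\|F'(x)-F'(y)\|\le L_2\|x-y\|$.
- **(A2)** $A=F'(x^*)$ satisfies $A=PAP$ and $(u,Au)\le\nu\|u\|^2$ for $u\in S$, where $\nu<0$.
- **(A3)** There is $H\in C^1(\mathbb R^n,S^\perp)$ with $H'(x)F(x)=0$ for all $x$, $H(x^*)=0$ and $H'(x^*)=P^\perp$. The derivative $H'$ has Lipschitz constant $L_2/|\nu|$.
- **(A4)** $H(x_0)=0$, $\|F(x_0)\|\le L_0$, and $\|x_0-x^*\|\le 2L_0/|\nu|$.

If zero is a semisimple eigenvalue of $A$ and all other eigenvalues have negative real part, then (A2) holds after a linear change of coordinates. Assumption (A3) says that the invariants account for the whole nullspace. We call $H$ *quadratic* if it is a polynomial of degree at most two; $F$ need not be a polynomial. A problem is *sectorial* if, in addition:

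- **(A5)** The complex numerical range of $-A|_S$ lies in $\{\lambda:\ |\arg\lambda|\le\theta,\ |\lambda|\le\kappa|\nu|\}$, where $0\le\theta<\pi/2$ and $2\le\kappa\le\infty$.

The case $\theta=0$ is that of symmetric $A$.

**Scaling.** By rescaling $x$ and $t$ we may assume $|\nu|=L_2=1$, and we do so throughout. The bound $L_0$ then becomes

$$h=L_0L_2/\nu^2 .$$

In proving upper bounds we also put $x^*=0$. With $R(x)=F(x)-Ax$, Taylor expansion gives

$$\|R(x)\|\le\tfrac12\|x\|^2,\qquad \|F(x)-F'(x)x\|\le\tfrac12\|x\|^2,\qquad \|F'(x)-A\|\le\|x\|, \tag{2.1}$$

$$\|P^\perp x\|\le\|H(x)\|+\tfrac12\|x\|^2,\qquad \|H'(x)-P^\perp\|\le\|x\| . \tag{2.2}$$

For $H(x)=0$ and $\|x\|\le\frac12$ these imply $(x,F(x))\le-\frac12\|x\|^2$. So for $h\le\frac14$ the trajectory (1.1) does converge to $x^*$.

**Cost.** An *evaluation* returns $F(x)$ and the full matrix $F'(x)$ at one point. An *algorithm* is deterministic, chooses its evaluation points adaptively, and may perform any computation on the results. It knows $n$, $x_0$ and the parameters of the class, but not $H$, $P$ or $x^*$. Its output $\hat x$ has *accuracy* $\varepsilon$ if

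$$\|\hat x-x^*\|\le\varepsilon\,L_2L_0^2/|\nu|^3=\varepsilon h^2 .$$

The unit $h^2$ is the order of the distance between $x_0$ and the tangent space of the level set at $x^*$. Let $N(\varepsilon)$ be the least number of evaluations that guarantees accuracy $\varepsilon$ for all problems of a class, in all dimensions.

**Linear invariants.** If $H$ is affine, then $P^\perp F\equiv0$ and the iterates (1.2) stay in $S$, as in [6]. From $(I-\tau F'(x))x^+=x+\tau(F(x)-F'(x)x)$ we obtain

$$\|x^+\|\le 2\|x\|/\tau+\|x\|^2\qquad\text{for }\|x\|\le\tfrac12 .$$

For small $h$ and $\varepsilon\le h$, large timesteps thus give $N(\varepsilon)=O(\log\log(1/\varepsilon))$.

**A quadratic invariant.** Now consider

$$\dot z=-z,\qquad \dot y=\tfrac12z^2,\qquad x_0=(z_0,0),\qquad z_0=h/2 .$$

Here $y+z^2/4$ is invariant, and $x^*=(0,y^*)$ with $y^*=z_0^2/4$.

**Lemma 2.1** *For this system, any $N$ steps (1.2) with $\tau_k>0$ yield*

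$$y^*-y_N=\tfrac14z_N^2+\tfrac14\sum_{k=1}^N(1+2\tau_k)(z_k-z_{k-1})^2\ \ge\ \frac{z_0^2}{4(N+1)} .$$

**Proof.** In one step, $s=z^+-z$ satisfies $\tau z=-(1+\tau)s$, and $y^+-y=\tau(z^2/2+zs)$. Hence $y+z^2/4$ changes by $\tau zs/2+s^2/4=-(1+2\tau)s^2/4$. Summation gives the identity, and the Cauchy–Schwarz inequality gives the bound. ∎

Every step errs in the same direction, so later steps repair nothing. A first step of size $\tau\sim1/\|F(x_0)\|$, the scale discussed in [6, Remark 3.4], leaves a permanent error of order $z_0$. This is the order of the initial error.

The best possible behavior is described by our main result.

**Theorem 2.2** *Let $0<\varepsilon\le h\le h_0$, with $h_0$ sufficiently small. Then $N(\varepsilon)$ is bounded above and below by positive multiples of the following quantities:*

| | quadratic $H$ | arbitrary $H$ |
|---|---|---|
| (A1)–(A4) | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
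| (A1)–(A5) | $\log(1/\varepsilon)\,\log\min\{\kappa,1/\varepsilon\}$ | $\varepsilon^{-1/2}$ |

*The threshold $h_0$ and the multiples are absolute constants in the first row and depend only on $\theta$ in the second.*

The proof is completed at the end of Section 5.

## 3 Conservative pseudo–transient continuation

In this section $H$ is quadratic. Given $x$, a timestep $\tau=2\sigma$ and a tolerance $\eta>0$, put $\xi^0=x$ and iterate

$$(I-\sigma F'(\xi^i))\,\delta^i=x+\sigma F(\xi^i)-\xi^i,\qquad \xi^{i+1}=\xi^i+\delta^i . \tag{3.1}$$

Stop at the first $m\ge1$ with $\|\delta^{m-1}\|^2\le\eta$, and set $x^+=2\xi^m-x$. We call this a *conservative step*. It is the implicit midpoint rule with a truncated Newton iteration, and it costs $m$ evaluations and $m$ linear solves. The first iterate $\xi^1$ is the ordinary step (1.2) of size $\sigma$.

Write

$$W=(I-\sigma A)^{-1},\qquad C=(I+\sigma A)W .$$

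The following estimates do not involve $\|A\|$.

**Lemma 3.1** *Let $r=\|x\|\le\frac16$ and $0<\tau\le2$. Then (3.1) is well defined, $\|\xi^i\|\le2r$ for all $i$, and the iteration stops no later than at the first $m\ge1$ with $(3r)^{2^m}\le\eta$. Moreover,*

$$x^+=Cx+\tau Wf,\qquad\|f\|\le7r^2,\qquad \|H(x^+)-H(x)\|\le\tau\eta . \tag{3.2}$$

**Proof.** If $\|\xi^i\|\le2r$, then $(u,(I-\sigma F'(\xi^i))u)\ge(1-2r)\|u\|^2$ for all $u$. Since

$$(I-\sigma F'(\xi^i))\,\xi^{i+1}=x+\sigma\big(F(\xi^i)-F'(\xi^i)\xi^i\big),$$

estimate (2.1) gives $\|\xi^{i+1}\|\le(r+2r^2)/(1-2r)\le2r$.

The defects $d^i=\xi^i-x-\sigma F(\xi^i)$ satisfy $\|d^{i+1}\|\le\frac\sigma2\|\delta^i\|^2$. Hence $\|\delta^{i+1}\|\le\frac32\|d^{i+1}\|\le\|\delta^i\|^2$. As $\|\delta^0\|\le3r$, we obtain $\|\delta^i\|\le(3r)^{2^i}$, which bounds $m$.

At termination, put $\xi=\xi^m$ and $d=d^m$. Then $\|d\|\le\frac\sigma2\min\{9r^2,\eta\}$ and

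$$x^+-x=\tau F(\xi)+2d=\sigma A(x+x^+)+\tau f,\qquad f=R(\xi)+d/\sigma .$$

This gives the representation of $x^+$, with $\|f\|\le2r^2+\frac92r^2$. Finally, $H$ is quadratic and $\xi$ is the midpoint of $x$ and $x^+$. Therefore

$$H(x^+)-H(x)=H'(\xi)(x^+-x)=2H'(\xi)d , \tag{3.3}$$

and $\|H'(\xi)\|\le\frac43$ by (2.2). ∎

**Convergence analysis.** The method has two phases. Conservative steps first reduce the error to some level $r$ while staying close to the level set. Ordinary steps then reduce it to $O(r^2)$. The next theorem turns the analysis into two conditions on the linear part. Here $C_k,W_k$ belong to the timestep $\tau_k$, and operator norms are taken on $S$.

**Theorem 3.2** *Let $\tau_1,\dots,\tau_K\in(0,2]$, weights $1=w_0\ge\dots\ge w_K>0$ and $\gamma\ge1$ satisfy, for $1\le k\le K$,*

$$\|C_k\cdots C_1A^{-1}\|\le\gamma w_k,\qquad \sum_{j=1}^k\tau_j\,\|C_k\cdots C_{j+1}W_j\|\,w_{j-1}^2\le\gamma w_k . \tag{3.4}$$

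*Assume (A1)–(A4) with quadratic $H$ and $h\le1/(120\gamma^2)$. The condition $H(x_0)=0$ may be relaxed to $\|H(x_0)\|\le h^2w_K^2$. Then the conservative steps with tolerance $\eta=h^2w_K^2/\sum_k\tau_k$ satisfy*

$$\|x_k\|\le4\gamma hw_k,\qquad 0\le k\le K . \tag{3.5}$$

*Put $r=4\gamma hw_K$, and let $M$ be the largest integer with $(2/3)^M\ge12r$. Then $M$ further steps (1.2) with $\tau=1$ lead to a point $\hat x$ with*

$$\|\hat x\|\le26r^2=416\,\gamma^2h^2w_K^2 .$$

**Proof.** We prove (3.5) by induction. For $k=0$ it follows from (A4). Suppose it holds for all indices below $k$. The corresponding iterates have norm at most $\frac1{30}$, so Lemma 3.1 applies to the steps $j\le k$. It gives

$$\|f_j\|\le112\gamma^2h^2w_{j-1}^2,\qquad \|H(x_k)\|\le2h^2w_K^2,\qquad \|x_k\|\le5\|x_{k-1}\|\le\tfrac16 .$$

Since $P$ commutes with $A$,

$$Px_k=C_k\cdots C_1A^{-1}(Ax_0)+\sum_{j=1}^k\tau_j\,C_k\cdots C_{j+1}W_j\,Pf_j .$$

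By (2.1) and (A4), $\|Ax_0\|\le h+2h^2$. Hence (3.4) yields

$$\|Px_k\|\le\gamma hw_k(1+2h+112\gamma^2h)\le2\gamma hw_k .$$

The other component is controlled by the invariant. By (2.2),

$$\|P^\perp x_k\|\le2h^2w_K^2+\tfrac12\|x_k\|^2\le\gamma hw_k+\tfrac1{12}\|x_k\| . \tag{3.6}$$

Adding the two bounds proves (3.5). The first inequality in (3.6) also shows $\|P^\perp x_K\|\le r^2$.

Now let $v_0=x_K$, and let $v_1,v_2,\dots$ be the iterates of the second phase. Each step is the first iterate of (3.1) with $\sigma=1$. As long as $\|v_j\|\le\frac16$, we therefore have $\|v_{j+1}\|\le2\|v_j\|$ and

$$(I-A)v_{j+1}=v_j+g_j,\qquad g_j=F(v_j)-F'(v_j)v_j+(F'(v_j)-A)v_{j+1},$$

with $\|g_j\|\le3\|v_j\|^2$. With $q=2/3$, we claim that

$$\|Pv_j\|\le rq^j,\qquad\|P^\perp v_j\|\le12r^2\qquad(0\le j\le M).$$

This holds for $j=0$. By the choice of $M$, it implies $\|v_j\|^2\le2r^2q^{2j}$, and in particular $\|v_j\|\le\frac16$. Using $r\le\frac1{30}$, we get

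$$\|Pv_{j+1}\|\le\tfrac12\big(rq^j+6r^2q^{2j}\big)\le rq^{j+1},\qquad \|P^\perp v_{j+1}\|\le r^2+6r^2\sum_{i\ge0}q^{2i}\le12r^2 .$$

This proves the claim. Since $q^M<18r$, we conclude that $\|v_M\|\le18\sqrt2\,r^2\le26r^2$. ∎

**Pseudo–timestep strategy for contractive problems.** Without (A5), the spectrum may contain arbitrarily high, weakly damped frequencies. We use *harmonic* timesteps, which read $\tau_k=1/(k|\nu|)$ before scaling. They decrease, in contrast to the usual practice for (1.2). Steps of this order are familiar from accelerated splitting methods for strongly monotone problems, see [5].

**Lemma 3.3** *Under (A2), the conditions (3.4) hold for $\tau_k=1/k$, $w_k=1/(2k+1)$ and $\gamma=5/2$.*

**Proof.** On $S$, the operator $D=A+I$ satisfies $(u,Du)\le0$. Hence

$$U_k=\big((2k-1)I+D\big)\big((2k-1)I-D\big)^{-1}$$

is a contraction, and $E_k=(2k+1)I-D$ satisfies $\|E_k^{-1}\|\le w_k$. All these operators commute, and

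$$C_k=U_kE_{k-1}E_k^{-1},\qquad E_0=-A,\qquad \tau_jW_j=2E_j^{-1}.$$

The products in (3.4) therefore telescope, and

$$\|C_k\cdots C_1A^{-1}\|\le w_k,\qquad\tau_j\|C_k\cdots C_{j+1}W_j\|\le2w_k .$$

It remains to note that $2\sum_{j\ge0}w_j^2=\pi^2/4<5/2$. ∎

**Pseudo–timestep strategy for sectorial problems.** Here we use geometric cycles, as in the classical ADI method [14]. Fix the number $\ell$ of cycles and put

$$\rho=\big(1-\tfrac89\cos\theta\big)^{1/2},\qquad\Lambda=\min\{\kappa,\rho^{-2\ell}\},\qquad p=\lceil\log_2\Lambda\rceil .$$

Each cycle consists of the $p+1$ steps with $\sigma=1,\frac12,\dots,2^{-p}$. Thus $K=\ell(p+1)$.

**Lemma 3.4** *Under (A2) and (A5), the conditions (3.4) hold for these steps with $w_k=\rho^{\lfloor k/(p+1)\rfloor}$ and $\gamma=17/(\rho(1-\rho))$.*

**Proof.** By the theorem of Crouzeix and Palencia [4], $\|\phi(B)\|\le(1+\sqrt2)\max|\phi|$ for any matrix $B$ and any rational function $\phi$ without poles on the numerical range of $B$. The maximum is taken over that range.

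So let $\lambda$ lie in the numerical range of $-A|_S$, and put $c_j=(1-\sigma_j\lambda)/(1+\sigma_j\lambda)$. Then $|\lambda|\ge1$ and $|c_j|\le1$. We claim that

$$\Big|\frac{c_k\cdots c_1}{\lambda}\Big|\le w_k,\qquad \tau_j\Big|\frac{c_k\cdots c_{j+1}}{1+\sigma_j\lambda}\Big|\le\frac{2\sqrt{\sigma_j}\,w_k}{\rho\,w_{j-1}} . \tag{3.7}$$

If $|\lambda|\le\Lambda$, every cycle contains a step with $t=\sigma_i|\lambda|\in[\frac12,1]$. For this step,

$$|c_i|^2\le1-\frac{4t\cos\theta}{(1+t)^2}\le\rho^2 .$$

The steps $1,\dots,k$ contain $\lfloor k/(p+1)\rfloor$ complete cycles. The steps $j+1,\dots,k$ contain at least $\lfloor k/(p+1)\rfloor-\lfloor(j-1)/(p+1)\rfloor-1$ of them. Together with $\tau_j\le2\sqrt{\sigma_j}$, this gives (3.7).

If $|\lambda|>\Lambda$, then $\Lambda<\kappa$, so $\Lambda=w_K^{-2}$. Now (3.7) follows from $|\lambda|^{-1}\le w_K^2$ and $|1+\sigma_j\lambda|^2\ge2\sigma_j\Lambda$.

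Finally,

$$\sum_j\sqrt{\sigma_j}\,w_{j-1}\le\frac{2+\sqrt2}{1-\rho},\qquad 2(1+\sqrt2)(2+\sqrt2)<17 .$$

This proves (3.4). ∎

**Number of evaluations.** The inner iterations must conserve $H$ up to the final accuracy. Nevertheless they cost only a constant factor overall.

**Theorem 3.5** *Assume (A1)–(A4) with quadratic $H$, and let $0<\varepsilon\le h\le1/(120\gamma^2)$, with $\gamma$ from Lemma 3.3 or Lemma 3.4, respectively. Choose $K$, respectively $\ell$, minimal with $w_K\le\sqrt\varepsilon/(21\gamma)$. Then the method of Theorem 3.2 has accuracy $\varepsilon$. It uses*

- *$O(\varepsilon^{-1/2})$ evaluations with harmonic steps;*
- *$O(\log(1/\varepsilon)\log\min\{\kappa,1/\varepsilon\})$ evaluations with geometric cycles, if (A5) holds. Here the constant depends only on $\theta$.*

**Proof.** The accuracy follows from $416<21^2$. In both cases $w_K$ is of order $\sqrt\varepsilon$, and $\sum_k\tau_k=O(\log(1/\varepsilon))$. Since $\varepsilon\le h$, both $M$ and $\log(1/\eta)$ are $O(\log(1/\varepsilon))$.

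By (3.5) we have $3\|x_{k-1}\|\le w_{k-1}/10$. By Lemma 3.1, step $k$ thus costs

$$m_k\le1+\max\Big\{0,\ \log_2\frac{\log(1/\eta)}{\log(10/w_{k-1})}\Big\}$$

evaluations.

For harmonic steps, $K$ is of order $\varepsilon^{-1/2}$. Hence $m_k=O(1)$ for $k\ge\sqrt K$, and $m_k=O(\log\log K)$ otherwise. The sum is $O(K)$.

For geometric cycles, $\ell$ is of order $\log(1/\varepsilon)$. In the $i$-th cycle, $m_k\le O(1)+\log_2(\ell/i)$. Since $\sum_{i\le\ell}\log(\ell/i)\le\ell$, the sum is $O(\ell(p+1))$. Finally, $p+1=O(\log\min\{\kappa,1/\varepsilon\})$. ∎

**Remark 3.6** Suppose that instead of (A4) we know only that the trajectory converges to $x^*$. Fix an admissible $h$ and a time $T$ with $\|x(T)\|\le h$ and $\|F(x(T))\|\le h/2$. By the classical convergence of the midpoint rule, a sufficiently large fixed number of conservative steps on $[0,T]$, with small $\eta$, reaches a point with $\|x\|\le2h$ and $\|F(x)\|\le h$. The inner iterations converge quadratically, and the drift in $H$ is $O(\eta)$ by (3.3). So the hypotheses of Theorem 3.2 can be met with $O(\log\log(1/\varepsilon))$ additional evaluations. The time $T$ and this constant depend on the individual problem.

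## 4 Continuation with arbitrary invariants

For general $H$ the identity (3.3) is lost, and we follow the trajectory instead. We use the exponential Rosenbrock–Euler method, see [7]:

$$x_{k+1}=x_k+\int_0^{\tau_k}e^{tF'(x_k)}F(x_k)\,dt,\qquad \tau_k=\min\Big\{1,\ \beta\sqrt{h/\varphi_k}\Big\}, \tag{4.1}$$

where $\varphi_k=\|F(x_k)\|$ and $\beta=\sqrt{\varepsilon/6}$. The iteration stops when $\varphi_k\le\beta^2h^2$.

**Theorem 4.1** *Assume (A1)–(A4) and $0<\varepsilon\le h\le1/200$. Then (4.1) reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ evaluations.*

**Proof.** Consider one step of size $\tau\le1$ from a point $x$ with $\|x\|\le\frac1{20}$ and $\varphi=\|F(x)\|\le h$. Put

$$v(t)=e^{tF'(x)}F(x),\qquad x(t)=x+\int_0^tv(s)\,ds .$$

By (A2) and (2.1), $\|v(t)\|\le2\varphi$. Since $v(t)=F(x)+F'(x)(x(t)-x)$, we have $\|F(x(t))-v(t)\|\le2t^2\varphi^2$. Using $H'F=0$ and $\|H'(x(t))\|\le\frac32$, we obtain

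$$\|H(x^+)-H(x)\|\le\tau^3\varphi^2 . \tag{4.2}$$

Next, $\|P^\perp F(x)\|=\|(P^\perp-H'(x))F(x)\|\le\varphi/20$. Therefore

$$\|e^{\tau A}F(x)\|^2\le\varphi^2-(1-e^{-2\tau})\|PF(x)\|^2\le(1-0.4\tau)^2\varphi^2 .$$

Variation of constants gives $\|v(\tau)-e^{\tau A}F(x)\|\le\tau\varphi/10$. Altogether,

$$\|F(x^+)\|\le(1-0.3\tau+2\tau^2\varphi)\varphi\le(1-\tau/4)\varphi . \tag{4.3}$$

By induction, $\varphi_k\le h$, $\sum_k\tau_k\varphi_k\le4h$, and $\|x_k\|\le2h+8h\le\frac1{20}$. So the estimates apply to every step. Since $\tau_k^2\varphi_k\le\beta^2h$, (4.2) gives $\|H(x_k)\|\le4\beta^2h^2$. At termination, (A2), (2.1) and (2.2) yield

$$\|x_k\|\le\|Ax_k\|+\|P^\perp x_k\|\le\varphi_k+\|H(x_k)\|+\|x_k\|^2 .$$

Hence $\|x_k\|\le6\beta^2h^2=\varepsilon h^2$.

By (4.3), each step with $\tau_k<1$ lowers $\sqrt{\varphi_k}$ by at least $\beta\sqrt h/8$, so there are at most $8/\beta$ such steps. Each step with $\tau_k=1$ multiplies $\varphi_k$ by at most $\frac34$, so there are $O(\log(1/\varepsilon))$ of these. ∎

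## 5 Lower bounds

We exhibit two problems with the same starting point which give identical answers to all evaluations but have different steady states. This is the standard device of information–based complexity; for initial value problems on finite intervals see [9]. We no longer put $x^*=0$. The bounds hold even if the algorithm is told $A$ and $P$.

**Reduction to a Gramian.** Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $A_0$ and $z_0$ satisfy $(u,A_0u)\le-\|u\|^2$ and $\|A_0z_0\|=h/2$, where $h\le1$. Define

$$G=\int_0^\infty z(t)z(t)^T\,dt,\qquad z(t)=e^{tA_0}z_0 .$$

**Lemma 5.1** *For every algorithm with at most $N$ evaluations there is a problem satisfying (A1)–(A4), with $A|_S=A_0$ and quadratic $F$ and $H$, on which the error is at least half the sum of the $n-1-N$ smallest eigenvalues of $G$.*

**Proof.** For symmetric $Q$ with $\|Q\|\le1$, consider

$$F_Q(z,y)=\big(A_0z,\ \tfrac12z^TQz\big),\qquad x_0=(z_0,0).$$

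The matrix $B=\int_0^\infty e^{tA_0^T}Qe^{tA_0}\,dt$ satisfies $\|B\|\le\frac12$ and $A_0^TB+BA_0=-Q$. Hence

$$H=y-y^*+\tfrac12z^TBz,\qquad y^*=\tfrac12z_0^TBz_0=\tfrac12\operatorname{tr}(QG),$$

is an invariant, and $x^*=(0,y^*)$. Assumptions (A1)–(A3) are immediate, and (A4) follows from $\|z_0\|\le h/2$.

Run the algorithm on the problem with $Q=0$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the $z$-components of its evaluation points. Then $\operatorname{rank}\Pi\ge n-1-N$. At all these points, the fields with $Q=\Pi$ and $Q=-\Pi$ have the same values and Jacobians as the field with $Q=0$. The algorithm therefore returns the same output for both.

The two steady states are a distance $\operatorname{tr}(\Pi G)$ apart, so one of the two errors is at least $\frac12\operatorname{tr}(\Pi G)$. By Ky Fan's principle, $\operatorname{tr}(\Pi G)$ is at least the sum of the $n-1-N$ smallest eigenvalues of $G$. ∎

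**Hard problems.** We now choose $A_0$ and $z_0$ so that the eigenvalues of $G$ decay slowly.

**Theorem 5.2** *Let $N\ge1$, $0<h\le1$ and $\Lambda>1$. For every algorithm with at most $N$ evaluations, there are problems satisfying (A1)–(A4) of each of the following kinds.*

*(a) $F$ and $H$ are quadratic, $n=2N+2$, and the error is at least $h^2/(5000N^2)$.*

*(b) $F$ and $H$ are quadratic, $n=N+2$, $A|_S$ is symmetric with spectrum in $[-\Lambda,-1]$, and the error is at least*

$$\frac{h^2}{6\Lambda^4}\exp\Big(-\frac{\pi^2N}{\log\Lambda}\Big).$$

*(c) $n=2$, $A|_S=-1$, and the error is at least $h^2/(3840(N+1)^2)$.*

**Proof.** (a) Let $A_0+I$ be skew–symmetric and block diagonal with frequencies $0,2\pi,\dots,2\pi N$. Choose $z_0$ such that

$$z(t)=b\,e^{-t}\big(1,\ \sqrt2\cos2\pi t,\ \sqrt2\sin2\pi t,\ \dots,\ \sqrt2\cos2\pi Nt,\ \sqrt2\sin2\pi Nt\big)^T,$$

with $b$ determined by $\|A_0z_0\|=h/2$. The functions in parentheses are orthonormal on $[0,1]$, so $G\ge e^{-2}b^2I$. Moreover,

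$$h^2/4\le(1+4\pi^2N^2)\|z_0\|^2\le41N^2(2N+1)b^2 .$$

By Lemma 5.1, the error is at least

$$\tfrac12(N+1)e^{-2}b^2\ge\frac{e^{-2}h^2}{656N^2}\ge\frac{h^2}{5000N^2}.$$

(b) Put $a=(\log\Lambda)/N$ and $\lambda_j=e^{ja}$ for $0\le j\le N$. Let $A_0=-\operatorname{diag}(\lambda_j)$ and $z_0=b(\sqrt{\lambda_j})_j$, with $b$ determined as before. Then $G$ is a Toeplitz matrix:

$$G_{jk}=\frac{b^2}{2\cosh((j-k)a/2)}=\frac{b^2}{2a}\int_{\mathbb R}\frac{e^{i(j-k)\omega}}{\cosh(\pi\omega/a)}\,d\omega .$$

On $[-\pi,\pi]$ we have $1/\cosh(\pi\omega/a)\ge e^{-\pi^2/a}$. For $c\in\mathbb R^{N+1}$, Parseval's identity gives

$$c^TGc\ge\frac{b^2}{2a}\,e^{-\pi^2/a}\int_{-\pi}^{\pi}\Big|\sum_jc_je^{ij\omega}\Big|^2d\omega=\frac{\pi b^2}{a}\,e^{-\pi^2/a}\|c\|^2 .$$

From $h^2/4=b^2\sum_j\lambda_j^3\le2N\Lambda^3b^2$ we get

$$\frac{b^2}{a}\ge\frac{h^2}{8\Lambda^3\log\Lambda}\ge\frac{h^2}{8\Lambda^4}.$$

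Lemma 5.1 and $\pi/16>1/6$ now prove the claim.

(c) This is the classical argument for quadrature. Take $F(z,y)=(-z,\pm\psi(z))$ and $x_0=(z_0,0)$ with $z_0=h/2$. Run the algorithm with $\psi=0$. Its evaluation points cut $[z_0/2,z_0]$ into at most $N+1$ intervals. On each such interval $[\alpha,\alpha+l]$ put

$$\psi(z)=\frac{(z-\alpha)^2(\alpha+l-z)^2}{4l^2},$$

and put $\psi=0$ elsewhere. Then $\psi$ and $\psi'$ vanish at all evaluation points and at zero, and $\psi'$ has Lipschitz constant $\frac12$. The invariant is

$$H=y-y^*\pm\int_0^z\frac{\psi(\zeta)}{\zeta}\,d\zeta .$$

Since $|(\psi/z)'|\le\frac34$, (A3) holds, and the other assumptions are immediate. The two signs cannot be distinguished by the algorithm. Their steady states have opposite values of $y^*$, with

$$|y^*|=\int_0^{z_0}\frac{\psi(\zeta)}{\zeta}\,d\zeta\ge\frac1{z_0}\sum\frac{l^3}{120}\ge\frac{z_0^2}{960(N+1)^2}.$$

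This proves (c). ∎

For fixed $\Lambda$, part (b) rules out dimension independent superlinear convergence, however close $x_0$ is to $x^*$. For large $\Lambda$, its exponent agrees with the classical bound $4\exp(-\pi^2N/\log(4\Lambda))$ for optimal ADI parameters, see [1].

**Proof of Theorem 2.2.** The upper bounds are Theorems 3.5 and 4.1. The three lower bounds of order $\varepsilon^{-1/2}$ follow from Theorem 5.2(a) and (c), since the problems in (c) satisfy (A5) for all $\theta$ and $\kappa$.

For the remaining entry, apply (b) with $\Lambda=\min\{\kappa,\varepsilon^{-1/8}\}$. These problems also satisfy (A5). If $\varepsilon\le6^{-4}$, accuracy $\varepsilon$ requires

$$\exp(-\pi^2N/\log\Lambda)\le6\Lambda^4\varepsilon\le6\sqrt\varepsilon\le\varepsilon^{1/4}.$$

Hence

$$N\ge\frac{\log(1/\varepsilon)\,\log\Lambda}{4\pi^2}\ge\frac{\log(1/\varepsilon)\,\log\min\{\kappa,1/\varepsilon\}}{32\pi^2}.\qquad ∎$$

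## Conclusion

Near an attractive manifold of steady states, the worst case cost of finding the right one depends strongly on the type of the hidden invariants. Linear invariants permit Newton speed. Quadratic invariants permit polylogarithmic cost for sectorial problems, but under a one–sided Lipschitz condition alone they are as expensive as arbitrary ones. In both quadratic cases, conservative steps followed by a short run of ordinary pseudo–transient continuation are optimal up to a constant factor.

The lower bounds for quadratic invariants use a dimension proportional to the number of evaluations, so they leave the case of fixed dimension open. Randomized algorithms and polynomial invariants of degree three or more in the sectorial class are also not settled here. The constants have not been optimized, and the method has not been tested numerically.
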